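# Sharp Limits of Modal Fault Detection and Isolation for a Class of Nonlinear Parabolic PDE Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far the conditions for Galerkin-based fault detection and isolation (FDI) can be relaxed when the plant is the partial differential equation (PDE) rather than its reduced model. The plant is a heat equation on an interval with Dirichlet conditions and a smooth reaction term. Faults are sources of bounded amplitude, and the first $m$ modal coordinates are monitored. We study the largest projection on mode $i$ that a fault can sustain over a time window while leaving all $m$ coordinates unchanged. If the curvature of the reaction term and the heat flux are nonzero at one end, this level has order $m^{-2}(m+1-i)^{-2}$ for all $1\le i\le m$. Its exact constants as $m\to\infty$ are found for the last modes and for each fixed mode. The detection estimators of Zhang, Yuan, Zeng and Wang attain both constants, provided that their network errors are of smaller order. The corresponding constants for isolation are obtained when the fault mismatch bounds are small.

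**Index Terms**—Partial differential equations, fault detection and isolation, Galerkin method, spillover, lower bounds, subordination.

## I. Introduction

Fault diagnosis of transport-reaction processes is usually based on a few slow modes of the governing PDE [1]–[5]. The discarded modes are stable, but a fault can excite them, and the nonlinearity feeds their response back into the slow modes. This feedback, a form of spillover [6], can cancel the direct effect of the fault.

Zhang, Yuan, Zeng and Wang [1], extending [2], learn the slow dynamics with a neural network. They prove that a fault is detected if its projection on some mode $i$ exceeds $2\xi_i+2\varrho_i$ for long enough. Here $\xi_i$ bounds the network error, and $\varrho_i$ is a margin for the fast modes. A similar condition is given for isolation. These theorems concern the reduced model. The margin is not quantified, and the detection level is described as arbitrarily small [1, Remarks 4, 5 and 8]. This leaves open how small the level can be on the PDE.

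Earlier work treats parts of this question. Singular perturbation arguments transfer reduced-order FDI schemes to the PDE when the time scales are well separated [3]–[5], and they give sufficient conditions. Upper bounds on the influence of fast modes underlie nonlinear and postprocessed Galerkin methods [7], [8]. For linear systems, undetectable inputs are described by zero dynamics [9], with related results for parabolic and Riesz spectral systems in [10], [11]. Ishizaka [12] encloses the optimal prediction error caused by unknown fast initial modes in linear coupled diffusion. To our knowledge, no matching upper and lower bounds on the detection level are known for the nonlinear problem.

In this paper, we compute this level for a semilinear heat equation with Dirichlet conditions and amplitude-bounded faults. The class of plants includes the catalytic rod of [1], [3]. The bounds hold for each individual plant. The lower bounds apply to every scheme that uses the input and the $m$ modal coordinates, even with an exact model.

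Our tools come from function theory. Representing bounded functions with prescribed moments by analytic functions goes back to Akhiezer and Krein [13]; see also Logan [14]. The extremal role of the square wave in stationary problems is known from the Bohr–Favard and Taikov inequalities and their extensions [15]. We need a weighted, time-dependent version, which we obtain by adapting an argument of Rogosinski [16].

There are three contributions.

(i) Under a nondegeneracy condition at one end of the interval, the limiting level in mode $i$ has order $m^{-2}(m+1-i)^{-2}$. In particular, it is positive for every $m$.

(ii) Its asymptotic constants are determined for fixed $i$ and for fixed $m-i$. The detection estimators of [1] attain them when the network is sufficiently accurate.

(iii) For small mismatch bounds, the margin that any isolatability condition must add to those bounds is determined in the same two regimes.

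Section II states the problem, and Section III estimates the fast dynamics. Sections IV and V treat detection and isolation. Section VI discusses the catalytic rod, and Section VII concludes.

**Notation.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,\pi)$. The operator $A=\partial_z^2$ has domain $D=H^2\cap H_0^1$ and eigenfunctions $\varphi_i=\sqrt{2/\pi}\sin iz$. $P$ is the orthogonal projection on $\varphi_1,\dots,\varphi_m$, and $Q=1-P$. Throughout,
$$n=m+1,\qquad d=n-i,\qquad a_\pm=\max(\pm a,0).$$
Constants $c,C>0$ are independent of $m$ and of the fault. They are also independent of $i$, unless $i$ is declared fixed. Limits refer to $m\to\infty$.

## II. Preliminaries and Problem Formulation

### A. Bounded Functions Without Slow Modes

For $h=\sum_{k\ge1}h_k\sin kz$, write $\hat h(\zeta)=\sum h_k\zeta^k$. The $\ell^2$ norm of the coefficients of a power series is denoted by $\|\cdot\|_*$. It equals the root mean square on the unit circle. Let $\mathcal B$ be the set of power series $B=\sum_{j\ge0}B_j\zeta^j$ with real coefficients and $|B|\le1$ in the unit disk. Put
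$$\mathcal G_n=\{h:\ |h|\le1,\ Ph=0\},\qquad K(\zeta)=\frac4\pi\operatorname{artanh}\zeta=\frac4\pi\sum_{l\text{ odd}}\frac{\zeta^l}{l}.$$
The following description is classical in substance [13].

**Lemma 1.** *A function $h$ lies in $\mathcal G_n$ if and only if $\hat h=K(\zeta^nB)$ for some $B\in\mathcal B$. In that case $h_{n+j}=\frac4\pi B_j$ for $0\le j<2n$.*

*Proof.* $\operatorname{Im}\hat h$ is the Poisson integral of the odd extension of $h$, and $K$ maps the disk conformally onto the strip $|\operatorname{Im}s|<1$. Hence $|h|\le1$ exactly when $\omega=K^{-1}(\hat h)$ is a self-map of the disk. Also $Ph=0$ exactly when $\omega$ vanishes to order at least $n$ at zero. The Schwarz lemma gives $\omega=\zeta^nB$. The terms of $K(\omega)$ with $l\ge3$ vanish to order at least $3n$. ∎

We use three standard results [17], [18].

- *Littlewood:* $\|F\circ\omega\|_*\le\|F\|_*$ for every analytic self-map $\omega$ of the disk with $\omega(0)=0$.
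- *Fejér–Riesz:* a positive cosine polynomial equals $|p(e^{\mathrm iz})|^2$ for a real polynomial $p$.
- *Jackson:* an even, periodic, absolutely continuous function $F$ is within $C\operatorname{Var}(F')d^{-2}$ in $L^1$ of a cosine polynomial of degree less than $d$.

### B. Problem Formulation

Fix $M>0$, times $0\le t_0<t_a<t_b<t_1$, and the window $I=[t_a,t_b]$. Consider mild solutions on $[0,t_1]$ of
$$x_t=x_{zz}+f(x,u)+b(z)^\top u+\phi(z,t),\qquad x(0,t)=x(\pi,t)=0,\tag{1}$$
with given initial state and input $u$. A fault $\phi$ is *admissible* if it is measurable, vanishes for $t<t_0$, and satisfies $|\phi|\le M$. A state-dependent fault is identified with its values along the trajectory. We write $x^\phi$ for the solution, so $x^0$ is the healthy solution.

**Assumption 1.** The input $u$ is continuous and $b\in L^2$. The function $f$ is continuous, and its first four $x$-derivatives are continuous and bounded. Moreover, $x^0\in C([0,t_1];D)$.

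We call $\phi_i=\langle\varphi_i,\phi\rangle$ the *signature* of $\phi$ in mode $i$. An admissible fault is *silent* if $Px^\phi=Px^0$ at all times. The quantity to be determined is the *masking level*
$$\mu_{i,m}=\sup_{\phi\text{ silent}}\ \operatorname*{ess\,inf}_{t\in I}|\phi_i(t)|.\tag{2}$$
A scheme that uses only $(Px,u)$ and raises no false alarm misses every silent fault. It therefore cannot guarantee detection under the condition "$|\phi_i|>\mu$ on $I$" for any $\mu<\mu_{i,m}$.

Let $V=f_x(x^0,u)$, $U=f_{xx}(x^0,u)$ and $V_j=\frac1\pi\int_0^\pi V\cos jz\,dz$. The answer will involve
$$\alpha_d(t)=\sqrt{\frac8\pi}\,M\sup_{B\in\mathcal B}\sum_{j\ge0}V_{d+j}(t)B_j,\qquad 
\kappa_i^\pm(t)=\frac{\pi^4M^2}{240}\int_0^\pi(U\varphi_i)_\pm\,dz.\tag{3}$$

We collect some elementary estimates, omitting the argument $u$ from now on. Since $V\in C([0,t_1];H^2)$, two integrations by parts give, uniformly in $t$,
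$$\pi j^2V_j=(-1)^jV_z(\pi,t)-V_z(0,t)+o(1)\qquad(j\to\infty).\tag{4}$$
Consequently,
$$\langle V\varphi_i,\sin kz\rangle=\sqrt{\pi/2}\,(V_{k-i}-V_{k+i}),\qquad\|Q(V\varphi_i)\|\le Cd^{-3/2}.\tag{5}$$
Because $\|B\|_*\le1$, the functions $\alpha_d$ are equicontinuous and $0\le\alpha_d\le Cd^{-3/2}$.

Write $\mathcal Rg(t)=\int_0^te^{(t-s)A}g(s)\,ds$. If $\sup_t\|g\|\le C$, then $q=\mathcal RQg$ satisfies
$$\|q\|\le Cn^{-2},\qquad\|q_z\|\le Cn^{-1},\qquad\|q\|_\infty\le Cn^{-3/2}.\tag{6}$$
The last two bounds use $ke^{-k^2s}\le s^{-1/2}e^{-n^2s/2}$ for $k\ge n$, and $\|q\|_\infty^2\le2\|q\|\|q_z\|$.

For an admissible fault, the deviation $w=x^\phi-x^0$ solves
$$w=\mathcal Rg,\qquad g=\phi+N(w),\qquad N(w)=f(x^0+w)-f(x^0).\tag{7}$$
Gronwall's inequality bounds $\|w\|$ and $\|g\|$. Then (6) with $n=1$ gives $\|w_z\|\le C$, and hence $|g|\le C$. In particular, (6) applies to $Qw$.

The term missing from the $i$-th Galerkin equation is the *spillover*
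$$\sigma_i=\langle\varphi_i,f(x^\phi)-f(Px^\phi)\rangle.$$
Denote its healthy value by $\sigma_i^0$, and set $\varrho_i=\max_t|\sigma_i^0|$. We have $\sigma_i^0=\langle V\varphi_i,Qx^0\rangle+O(\|Qx^0\|^2)$. Uniformly on compact subsets of $D$, $\|AQy\|\to0$ and $\|Qy\|=o(n^{-2})$. Applying this to $x^0$ and to $V\varphi_i$, and using (5), gives
$$\sum_{i\le m}\varrho_i=o(n^{-2}),\qquad \varrho_i=o(n^{-4})\ \text{ for fixed }i.\tag{8}$$

## III. Estimates of the Fast Dynamics

We first bound the response to a source that has no slow modes.

**Lemma 2.** *Under Assumption 1, let $v=\mathcal Rh$, where $h$ is measurable and $h(t)\in M\mathcal G_n$. Uniformly in $h$ and $t$:*

*(i) $\|v\|_\infty\le Cn^{-2}$;*

*(ii) $n^2|\langle V\varphi_i,v\rangle|\le\alpha_d(t)+o(1)$, uniformly in $i\le m$;*

*(iii) $\pm\frac12n^4\langle U\varphi_i,v^2\rangle\le\kappa_i^\pm(t)+o(1)$ for fixed $i$.*

*Proof.* By scaling, take $M=1$.

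(i) We have $|\operatorname{Im}K(\zeta)|\le\frac4\pi\arctan|\zeta|$. By Lemma 1, the Poisson integral of $h\in\mathcal G_n$ at radius $e^{-\sqrt s}$ is bounded by $\frac4\pi e^{-n\sqrt s}$. The function $e^{sA}h$ is obtained from this Poisson integral by the Fourier multiplier $\lambda(k\sqrt s)$, where $\lambda(\theta)=e^{|\theta|-\theta^2}$. Since $\lambda\in H^1(\mathbb R)$, it is the Fourier transform of an integrable function. Thus $\|e^{sA}h\|_\infty\le Ce^{-n\sqrt s}$, and integration in $s$ proves (i).

(ii) By convexity, $\bar h=n^2\int_0^te^{-n^2s}h(t-s)\,ds$ belongs to $\mathcal G_n$. Let $B$ correspond to $\bar h$ in Lemma 1. Since $|h_k|\le4/\pi$,
$$|n^2v_{n+j}-\bar h_{n+j}|\le C\min(1,j/n).$$
Also $|V_{d+j}|\le C(j+1)^{-2}$ and $\sum_{k\ge n}|V_{k+i}|\le C/n$. The indices $j\ge2n$ therefore contribute $O(1/n)$, and (5) gives
$$n^2\langle V\varphi_i,v\rangle=\sqrt{8/\pi}\sum_{j\ge0}V_{d+j}B_j+O(n^{-1}\log n).\tag{9}$$
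As $\mathcal B=-\mathcal B$, this proves (ii).

(iii) Fix a real polynomial $p$ and let $n>\deg p$. Consider first a single $h\in\mathcal G_n$, with $\hat h=K(\omega)$ and $\omega=\zeta^nB$. For an integer $J$, let $K_J$ consist of the terms of $K$ with $ln\le J$. The coefficients of $p\hat h$ and $pK_J(\omega)$ agree up to order $J$.

On the unit circle, $|K_J|^2=\|K_J\|_*^2+\operatorname{Re}F$ for a polynomial $F$ with $F(0)=0$. By subharmonicity, the left side is at most the right side inside the disk. Since $F(\omega)$ has only frequencies at least $n$, the mean of $|p|^2F(\omega)$ on the circle is zero. Hence
$$\sum_{k\le J}(p\hat h)_k^2\le\|pK_J(\omega)\|_*^2\le\|p\|_*^2\|K_J\|_*^2.$$
Summation by parts yields, for $s>0$,
$$\sum_ke^{-k^2s}(p\hat h)_k^2\le\|p\|_*^2\,\Gamma(s),\qquad\Gamma(s)=\frac{16}{\pi^2}\sum_{l\text{ odd}}\frac{e^{-l^2n^2s}}{l^2}.\tag{10}$$

Now let $E_s$ multiply the $k$-th coefficient by $e^{-k^2s}$, so that $\hat v=\int_0^tE_s\hat h(t-s)\,ds$. Expand the square below, and apply the Cauchy–Schwarz inequality and (10) with $s+s'$ in place of $s$. This gives
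$$\Big\|\int_0^tE_s\big(p\hat h(t-s)\big)ds\Big\|_*^2\le\|p\|_*^2\int_0^\infty\!\!\int_0^\infty\Gamma(s+s')\,ds\,ds'=\frac{\pi^4\|p\|_*^2}{60n^4},$$
where we used $\sum_{l\text{ odd}}l^{-6}=\pi^6/960$.

For $k\ge n$ and $0\le l\le\deg p$,
$$0\le e^{-k^2s}-e^{-(k+l)^2s}\le C_p\,ks\,e^{-k^2s}\le C_p\sqrt s\,e^{-n^2s/2}.$$
Moving $p$ outside $E_s$ therefore changes the time integral by $O(n^{-3})$ in norm. Finally, $v=\operatorname{Im}\hat v$ on the circle, and $|p|^2\hat v^2$ has mean zero. Thus
$$\int_0^\pi|p|^2v^2dz=\frac\pi2\|p\hat v\|_*^2\le\frac{\pi^4}{120n^4}\int_0^\pi|p|^2dz+O(n^{-5}).$$
Given $\eta>0$, choose $p$ with $(U\varphi_i)_\pm\le|p|^2\le(U\varphi_i)_\pm+\eta$. By compactness, finitely many polynomials serve for all $t$. Since $\eta$ is arbitrary, (iii) follows. ∎

A fault that escapes a positive threshold need not be exactly silent. To reduce to Lemma 2, we must remove small slow components from a source without increasing its amplitude. The projection $Q$ does not preserve amplitude, so we use the standard device of truncation by an outer function [17].

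**Lemma 3.** *If $|g|\le1$, the $L^2$ distance from $g$ to $\mathcal G_n$ is at most $C\|Pg\|^{1/6}$, with an absolute constant $C$.*

*Proof.* We may assume $0<\delta:=\|Pg\|\le1$. Write $\hat g=K(\omega)$. Then $\omega=\hat g\,\psi(\hat g)$, where $\psi(s)=\tanh(\pi s/4)/s$. We have $|\psi|\le1$ on the strip: this is immediate for $|s|\ge1$ and follows from the Schwarz lemma for $|s|<1$.

The coefficients of $\omega$ below order $n$ agree with those of $\widehat{Pg}\,\psi(\hat g)$. Hence $\omega=e+\zeta^nF$, where $e$ is a polynomial with $\|e\|_*\le\delta$, and $|F|\le1+|e|$ on the circle.

Let $\Theta$ be the outer function with $\Theta(0)>0$ and boundary modulus $1/\max(1,|F|)$. Its coefficients are real by symmetry, so $B=\Theta F\in\mathcal B$. Moreover $\log\Theta(0)\ge-\delta$, and therefore
$$\|1-\Theta\|_*^2\le2(1-\Theta(0))\le2\delta.$$
It follows that $\|\omega-\zeta^nB\|_*\le C\sqrt\delta$.

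The sum of the first $J$ nonzero terms of $K$ is $CJ$-Lipschitz on the disk. The remainder has norm at most $CJ^{-1/2}$. Littlewood's theorem gives
$$\|\hat g-K(\zeta^nB)\|_*\le C(J\sqrt\delta+J^{-1/2}).$$
Take $J=\lceil\delta^{-1/3}\rceil$ and apply Lemma 1. ∎

Write $[y]=\int_0^{t_b}\|y(t)\|\,dt$, with the absolute value in place of the norm for scalar functions.

**Lemma 4.** *Under Assumption 1, consider admissible faults along a sequence $m\to\infty$ with $[Pw]=o(n^{-2})$. There are functions $v$ as in Lemma 2 such that*
$$\max_{i\le m}\big[\sigma_i-\langle V\varphi_i,v\rangle\big]=o(n^{-2}),\qquad
\big[\sigma_i-\tfrac12\langle U\varphi_i,v^2\rangle\big]=o(n^{-4})\ \text{ for fixed }i.\tag{11}$$

*Proof.* Put $\delta=n^2[Pw]+1/n$ and $\tau=\sqrt\delta\,n^{-2}$. Extend the functions in (7) by zero to $t<0$, and let a superscript $\tau$ denote the average over $[t-\tau,t]$. Since $Pg=\partial_tPw-APw$,
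$$[Pg^\tau]\le(2/\tau+n^2)[Pw]\to0.$$
Also $[N(w)]=O(n^{-2})$, so $[P\phi^\tau]\to0$.

Let $h(t)$ be the point of the closed convex set $M\mathcal G_n$ nearest to $\phi^\tau(t)$, and let $v=\mathcal Rh$. Lemma 3 and Hölder's inequality give $[h-g^\tau]\to0$. Hence
$$[v-(Qw)^\tau]\le n^{-2}[h-g^\tau]=o(n^{-2}).$$
For $0\le s\le\tau$, the inequality $1-e^{-k^2s}\le k\sqrt s$ and (6) give
$$\|Qw(t)-Qw(t-s)\|\le C(\sqrt\tau/n+\tau)=o(n^{-2}).$$
Thus $q=Qx^\phi=Qx^0+Qw$ satisfies $[q-v]=o(n^{-2})$. We also have $\|q\|\le Cn^{-2}$ and $\|q\|_\infty\to0$, uniformly in $t$.

Write $Px^\phi=x^0+y$, where $y=Pw-Qx^0$. Then $[Ay]\to0$ and $\|y_z\|\le C$. Taylor's formula gives
$$\sigma_i=\langle\varphi_if_x(x^0+y),q\rangle+\tfrac12\langle U\varphi_i,q^2\rangle+O\big(n^{-4}(\|y\|_\infty+\|q\|_\infty)\big).\tag{12}$$
Since $\|y\|_\infty\le C\|Ay\|$, the first part of (11) follows.

For fixed $i$, the chain rule and the bound on $\|y_z\|$ give
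$$\big\|A\big(\varphi_i(f_x(x^0+y)-V)\big)\big\|\le C\|Ay\|.$$
The first term of (12) is therefore bounded by $Cn^{-4}(\|AQ(V\varphi_i)\|+\|Ay\|)$, whose time integral is $o(n^{-4})$. Finally, $\|q^2-v^2\|_{L^1}\le Cn^{-2}\|q-v\|$. This proves the second part. ∎

These estimates will be used in averaged form. Given $\eta>0$, fix a nonnegative $C^1$ bump of integral one. Make it so narrow that every $\alpha_d$, and $\kappa_i^\pm$ for the fixed $i$ under consideration, varies by less than $\eta$ over any interval of that width. Let $\chi$ be any translate of the bump supported in $I$. Under the hypotheses of Lemma 4, Lemma 2 gives
$$n^2\int\chi|\sigma_i|\le\int\chi\alpha_d+o(1),\qquad
\pm n^4\int\chi\sigma_i\le\int\chi\kappa_i^\pm+o(1).\tag{13}$$
The first bound is uniform in $i$, and the second holds for fixed $i$. Both are uniform in the translate.

## IV. Fault Detection Limit

### A. Size of the Masking Level

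**Theorem 1.** *Consider the system (1) under Assumption 1. As $m\to\infty$,*
$$\max_{1\le i\le m}\Big|n^2\mu_{i,m}-\min_I\alpha_{n-i}\Big|\to0,\tag{14}$$
*and, for each fixed $i$,*
$$n^4\mu_{i,m}\to\max\Big\{\min_I\kappa_i^+,\ \min_I\kappa_i^-\Big\}.\tag{15}$$

*Proof.* We begin with the upper bounds. For a silent fault, $\phi_i=\sigma_i^0-\sigma_i$ almost everywhere. This function is continuous, so it has one sign on $I$ unless the infimum in (2) is zero. Apply (8) and (13), choosing $\chi$ so that its support contains a minimizer of $\alpha_d$. This gives the upper bound in (14) up to an arbitrary $\eta$. For (15), use a minimizer of $\kappa_i^+$ if $\phi_i<0$, and of $\kappa_i^-$ if $\phi_i>0$.

For the lower bounds, call $v\in C_c^1((t_0,t_1);D)$ a *probe* if $Pv=0$ and $|v_t-v_{zz}|\le M'$, where $M'<M$ is independent of $m$. Lemma 2(i) gives $\|v\|_\infty=O(n^{-2})$. For large $m$, the fault
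$$\phi=v_t-v_{zz}-N(v)\tag{16}$$
is therefore admissible. It produces $w=v$, so it is silent, and
$$-\phi_i=\langle\varphi_i,N(v)\rangle=\langle V\varphi_i,v\rangle+\tfrac12\langle U\varphi_i,v^2\rangle+O(n^{-6}).\tag{17}$$

Fix $d$ and $0<\eta<1$. By compactness, there are finitely many $B^l\in\mathcal B$ and nonnegative $\chi_l\in C_c^\infty(t_0,t_1)$ with the following properties. The sum $\sum_l\chi_l$ is at most one and equals one on $I$. On the support of $\chi_l$, the function $B^l$ attains $\alpha_d(t)$ in (3) within $\eta$. Let $h^l\in\mathcal G_n$ correspond to $B^l$, and put
$$v=(1-\eta)M\sum_l\chi_l(t)(-A)^{-1}h^l.\tag{18}$$
Here $|v_{zz}|\le(1-\eta)M$ and $\|v_t\|_\infty=O(n^{-3/2})$, so $v$ is a probe for large $m$. Its coefficients satisfy the estimates used for (9). Hence, for $i=n-d$,
$$n^2\langle\varphi_i,N(v)\rangle\ge(1-\eta)(\alpha_d(t)-\eta)+o(1)\quad\text{on }I.$$
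Only finitely many $d$ have $\max\alpha_d>\eta$. This proves (14).

Now fix $i$ and a sign. Choose a cosine polynomial $a(z,t)$ in $z$, with coefficients in $C_c^\infty(t_0,t_1)$, such that $0\le a\le1$ and
$$\pm\int_0^\pi U\varphi_ia^2dz\ge\int_0^\pi(U\varphi_i)_\pm dz-\eta\quad\text{on }I.$$
To obtain it, start from $\min\{1,(U\varphi_i)_\pm/\delta\}$ with $\delta$ small, take a Fejér mean in $z$, and mollify and cut off in $t$.

Let $\Phi$ be the $2\pi$-periodic function equal to $z(\pi-|z|)/2$ on $[-\pi,\pi]$. Then $-\Phi''=\operatorname{sgn}\sin z$, and the mean of $\Phi^2$ is $\pi^4/120$. With $k=n+\deg a$, put
$$v^\pm=(1-\eta)Mk^{-2}a(z,t)\Phi(kz).\tag{19}$$
All frequencies of $v^\pm$ are at least $n$, and $|v^\pm_t-v^\pm_{zz}|\le(1-\eta)M+O(1/n)$. So $v^\pm$ is a probe for large $m$. The linear term in (17) is $o(n^{-4})$, because $\|Q(V\varphi_i)\|=o(n^{-2})$. Averaging $\Phi(kz)^2$ gives
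$$\pm n^4\langle\varphi_i,N(v^\pm)\rangle\ge\kappa_i^\pm(t)-C\eta+o(1)\quad\text{on }I.$$
This proves (15). ∎

The next theorem covers every mode and every truncation order. Its lower bound needs nonzero curvature and nonzero heat flux at one end.

**Assumption 2.** $V_z(0,t)=f_{xx}(0,u(t))\,x_z^0(0,t)\ne0$ for all $t\in I$.

**Theorem 2.** *Consider the system (1) under Assumptions 1 and 2. There are $c,C>0$ such that*
$$\frac{c}{m^2(m+1-i)^2}\le\mu_{i,m}\le\frac{C}{m^2(m+1-i)^2}\qquad\text{for all }1\le i\le m.$$
*The upper bound does not need Assumption 2.*

*Proof.* For a silent fault, $g(t)\in C\mathcal G_n$, so $\|w\|_\infty\le Cn^{-2}$ by Lemma 2(i). Jackson's theorem, applied to the even extension of $V$, gives a cosine polynomial $p$ of degree less than $d$ with $\|V-p\|_{L^1}\le Cd^{-2}$. Since $Q(p\varphi_i)=0$,
$$|\phi_i|\le|\langle(V-p)\varphi_i,w\rangle|+C\|w\|^2\le Cn^{-2}d^{-2}.$$

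Next we show that every $\mu_{i,m}$ is positive. By (4),
$$\pi j^2(V_j+V_{j+1})\to-2V_z(0,t)\ne0\qquad(j\to\infty),\tag{20}$$
uniformly on $I$. If $V_{k-i}(t)=V_{k+i}(t)$ for all $k\ge n$, then $V_j(t)$ would be eventually periodic in $j$, hence eventually zero. This contradicts (20). By (5) and a partition of unity, there is a finite sum $v=\sum_l\pm\chi_l(t)\sin k_lz$, with $k_l\ge n$, such that $\langle V\varphi_i,v\rangle>0$ on $I$. A small multiple of $v$ in (16) gives a silent fault whose signature does not vanish on $I$.

It remains to exclude $n^2d^2\mu_{i,m}\to0$ along a sequence with $m\to\infty$. After passing to a subsequence, one of four cases occurs. Below, $\chi_0\in C_c^\infty(t_0,t_1)$ equals one on $I$, and $\gamma>0$ is a constant small enough to make $v$ a probe.

*Case 1: $d$ is fixed.* Taking $B=\pm\zeta^j$ in (3) and using (20) gives $\min_I\alpha_d>0$. Apply (14).

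*Case 2: $i$ is fixed.* By Assumption 2, $U\varphi_i$ has one strict sign on $(0,\delta)\times I$ for some $\delta>0$. Apply (15).

*Case 3: $d\to\infty$ and $d/n\to0$.* Take $v=\gamma\chi_0n^{-2}(\sin nz+\sin(n+1)z)$. By (5), (17) and (20),
$$n^2d^2|\phi_i|\to\gamma\sqrt{2/\pi}\,|V_z(0,t)|\quad\text{uniformly on }I.$$

*Case 4: $i\to\infty$ and $d/n$ stays away from zero.* By approximating a bump near $z=0$, choose a sine polynomial $a(z)$ with $\int Ua\sin^4z\,dz\ne0$ on $I$. Take
$$v=\gamma\chi_0n^{-2}\sin^2z\,(1+a\sin iz)\sin3nz.$$
The functions $V\sin^2z$ and $Va\sin^2z$ vanish with their first derivatives at both ends. In $\langle V\varphi_i,v\rangle$ they are integrated against frequencies at least $3n-2i>n$. Two integrations by parts and the Riemann–Lebesgue lemma show that this term is $o(n^{-4})$. The nonoscillating part of $\sin iz\,(1+a\sin iz)^2\sin^23nz$ is $a/2$. Hence
$$n^4\langle U\varphi_i,v^2\rangle\to\frac{\gamma^2}{\sqrt{2\pi}}\int_0^\pi Ua\sin^4z\,dz\quad\text{uniformly on }I,$$
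and (17) gives $\mu_{i,m}\ge cn^{-4}$.

In each case $n^2d^2\mu_{i,m}$ stays away from zero. ∎

**Remark 1.** Replacing $B$ by $\zeta B$ shows that $\alpha_{d+1}\le\alpha_d$. Under Assumption 2, a detection level common to all modes is therefore asymptotically at least $n^{-2}\min_I\alpha_1$. Some nondegeneracy is necessary: if $f$ is affine in $x$, every $\mu_{i,m}$ is zero.

**Remark 2.** The faults (16) vanish outside $(t_0,t_1)$. Suppose that $(x^0,u)$ is periodic with period at least $t_1-t_0$, and that $u$ is injective over a period, as is the circular input in the comparison study of [1]. Repeated periodically, these faults become functions of $(z,u)$ switched on at $t_0$. The lower bounds then hold already for time-invariant actuator faults with a step profile.

### B. Detectability Condition

We now show that the estimators of [1] reach the limits in Theorem 1. Let $\varepsilon_i$ be the Galerkin term $\langle\varphi_i,f(Px)+b^\top u\rangle$ minus its network approximation. When the estimator [1, Eq. (11)] with gain $\beta>0$ runs on the PDE, its residual satisfies
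$$\dot r_i=-\beta r_i-\varepsilon_i-\sigma_i-\phi_i,\qquad r_i(t)=0\ \text{ for }t\le0.\tag{21}$$
An alarm is raised when, for some $i$,
$$\frac1T\int_{t-T}^t|r_i|\,ds>\frac{\xi_i+\varrho_i}{\beta}.\tag{22}$$
The constants $\beta,T>0$ are arbitrary and fixed, and $\varrho_i$ is the healthy spillover bound in (8). As in [1], the network error is assumed to be bounded along the monitored trajectory.

**Assumption 3.** Until an alarm is raised, $|\varepsilon_i|\le\xi_i$, where $\sum_{i\le m}\xi_i=o(n^{-2})$.

**Theorem 3.** *Consider the scheme (21)–(22) under Assumptions 1 and 3. It raises no false alarm. For every $\eta>0$ and all sufficiently large $m$, it detects by time $t_b$ every admissible fault for which some $\phi_i$ has one sign on $I$ and*
$$|\phi_i|\ge\mu_{i,m}+\eta n^{-2}\quad\text{on }I.$$
*For a fixed $i$ with $\xi_i=o(n^{-4})$, the term $\eta n^{-2}$ can be replaced by $\eta n^{-4}$.*

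*Proof.* Without a fault, (21) gives $|r_i|\le(\xi_i+\varrho_i)/\beta$, so there is no false alarm.

Suppose that, along a sequence $m\to\infty$, faults satisfying the condition cause no alarm by time $t_b$. Covering $[0,t_b]$ with windows of length $T$ gives $[r_j]\le C(\xi_j+\varrho_j)$. The coordinates of $y=Pw$ satisfy
$$\dot y_j=-j^2y_j+\langle\varphi_j,f(Px^0+y)-f(Px^0)\rangle-\dot r_j-\beta r_j-\varepsilon_j-\sigma_j^0.$$
Integration by parts gives
$$\int_0^te^{-j^2(t-s)}\dot r_j\,ds=r_j(t)-j^2\int_0^te^{-j^2(t-s)}r_j\,ds,$$
and this function has $L^1(0,t_b)$ norm at most $2[r_j]$. Therefore
$$\|y(t)\|\le C\int_0^t\|y\|\,ds+e(t),\qquad [e]\le C\sum_j(\xi_j+\varrho_j)=o(n^{-2}).$$
Gronwall's inequality yields $[Pw]=o(n^{-2})$, so (13) applies.

Multiplying (21) by $\chi$ and integrating gives
$$\int\chi(\phi_i+\sigma_i)=\int(\dot\chi-\beta\chi)r_i-\int\chi\varepsilon_i=O(\xi_i+\varrho_i).$$
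Choose $\chi$ as in the upper bound of Theorem 1, with tolerance $\eta/2$. Since $\phi_i$ has one sign, (13) and (14) give
$$n^2\operatorname*{ess\,inf}_I|\phi_i|\le n^2\mu_{i,m}+\eta/2+o(1),$$
which is a contradiction. For fixed $i$ with $\xi_i=o(n^{-4})$, (8), (13) and (15) give the same inequality with $n^4$. ∎

**Remark 3.** Under Assumption 2 and the accuracy requirements of Theorem 3, the scheme works at level $(1+o(1))\mu_{i,m}$ for fixed $i$ and for fixed $m-i$. No scheme that uses $(Px,u)$ works below $\mu_{i,m}$. The sign condition is automatic for continuous signatures. Moreover, $2\xi_i+2\varrho_i=o(\mu_{i,m})$ in both regimes. So a margin that prevents all false alarms is still too small to make the level in [1, Theorem 2] valid on the PDE.

## V. Fault Isolation Limit

To test whether the occurring fault resembles a trained fault $k$, absorb fault $k$ into $f$ and $b$, and restart the clock at the onset, so that $t_0=0$. Now $x^0$ is the trajectory under fault $k$, and Assumption 1 is imposed on this plant. The actuator and component faults in the first simulation of [1] have this form. Its spatially discontinuous state fault does not.

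The source $\phi$ now represents the deviation from fault $k$. Following [1, Assumption 3], an admissible deviation is *matched* if $|\phi_j|\le\bar\rho_j$ for all $j\le m$. The $\bar\rho_j$ are nonnegative constants, which may depend on $m$. Define
$$\nu_{i,m}=\sup\Big\{\operatorname*{ess\,inf}_I|\phi_i'|:\ \phi'\text{ admissible},\ Px^{\phi'}=Px^\phi\text{ for some matched }\phi\Big\}.$$
Consider a scheme that uses $(Px,u)$ and never rejects fault $k$ when the deviation is matched. It cannot guarantee rejection at any mismatch level below $\nu_{i,m}$. Above that level no matched deviation explains the record, so a scheme with the exact model can reject.

**Theorem 4.** *Suppose that Assumption 1 holds for the plant with fault $k$, and that $\sum_{j\le m}\bar\rho_j/j^2=o(n^{-2})$. Then*
$$\max_{1\le i\le m}\Big|n^2(\nu_{i,m}-\bar\rho_i)-2\min_I\alpha_{n-i}\Big|\to0,$$
*and, for each fixed $i$,*
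$$n^4(\nu_{i,m}-\bar\rho_i)\to\min_I(\kappa_i^++\kappa_i^-)=\frac{\pi^4M^2}{240}\min_I\int_0^\pi|U\varphi_i|\,dz.$$

*Proof.* For a matched deviation, $y=Pw$ and $q=Qw$ satisfy $\dot y=Ay+P\phi+PN(y+q)$. By (5) and (6),
$$|\langle\varphi_j,N(q)\rangle|\le Cn^{-2}(n-j)^{-3/2}.$$
Integrating mode by mode gives
$$\|y(t)\|\le C\int_0^t\|y\|\,ds+\sum_{j\le m}\frac{\bar\rho_j+Cn^{-2}(n-j)^{-3/2}}{j^2}.\tag{23}$$
Since $\sum_{j\le m}j^{-2}(n-j)^{-3/2}=O(n^{-3/2})$, we obtain $\sup_t\|y\|=o(n^{-2})$.

Lemma 4 thus applies both to $\phi$ and to any $\phi'$ with the same slow modes. Their spillovers satisfy $\phi_i'=\phi_i+\sigma_i-\sigma_i'$, so $|\phi_i'|\le\bar\rho_i+|\sigma_i-\sigma_i'|$. Lemmas 2 and 4 give
$$n^2\int\chi|\sigma_i-\sigma_i'|\le2\int\chi\alpha_d+o(1),\qquad
n^4\int\chi|\sigma_i-\sigma_i'|\le\int\chi(\kappa_i^++\kappa_i^-)+o(1),$$
the first uniformly in $i$ and the second for fixed $i$. Concentrating $\chi$ at a minimizer proves the upper bounds.

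For the lower bounds, take two probes $v,v'$ and solve the finite-dimensional equation
$$\dot y=Ay+\bar\rho_i\varphi_i+PN(y+v),\qquad y(0)=0.$$
Estimate (23) applies again, so $\sup_t\|y\|=o(n^{-2})$. Set
$$\begin{aligned}
\phi&=v_t-v_{zz}+\bar\rho_i\varphi_i+PN(y+v)-N(y+v),\\
\phi'&=v'_t-v'_{zz}+\bar\rho_i\varphi_i+PN(y+v)-N(y+v').
\end{aligned}$$
These sources produce the deviations $y+v$ and $y+v'$, which have the same slow modes. Both are admissible for large $m$, because $\max_j\bar\rho_j\to0$ and $\|Ph\|_\infty\le\sqrt m\,\|h\|$ for every $h$. Also $P\phi=\bar\rho_i\varphi_i$, so $\phi$ is matched. Finally,
$$\phi_i'=\bar\rho_i+\langle\varphi_i,N(v)-N(v')\rangle+O(\|y\|\,\|v-v'\|),$$
and the error term is $o(n^{-4})$.

For fixed $d$, take $v$ from (18) and $v'=-v$. For large $d$, where $\alpha_d$ is small, take $v=v'=0$. For fixed $i$, take $v=v^+$ and $v'=v^-$ from (19). These choices give the stated limits. ∎

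**Remark 4.** On the reduced model, the isolatability level $\bar\rho_i+2\xi_i$ of [1, Theorem 3] tends to $\bar\rho_i$ as the network improves. Theorem 4 gives the margin that remains on the PDE even with exact learning. For the last modes it is twice the detection limit, because both competing faults can excite the fast modes.

## VI. Case Study

The catalytic rod of [1] has
$$f(x)=50\big(e^{-4/(1+x)}-e^{-4}\big)-2x.$$
With the exponential extended by zero to $x\le-1$, all derivatives of $f$ are bounded. Since $f''(0)=400e^{-4}\ne0$, Theorem 2 applies along any healthy trajectory satisfying Assumption 1 whose heat flux at $z=0$ does not vanish on $I$.

The rod at rest, with $u=0$ and $x^0=0$, permits explicit calculations. Here $\alpha_d=0$, while (15) gives
$$n^4\mu_{1,m}\to\frac{\pi^4}{240}\cdot400e^{-4}\sqrt{8/\pi}\,M^2\approx4.7M^2.$$

For the truncation $m=3$ used in [1], define, for $t\ge t_0$,
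$$v=\tfrac12\big(1-e^{-16(t-t_0)}\big)\sin4z,\qquad\phi=8\sin4z-f(v).$$
Then $|\phi|<10$ and $x^\phi=v$, so all three monitored coordinates remain zero.

The function $f''(x)=400(1-x)(1+x)^{-4}e^{-4/(1+x)}$ is log-concave on $(-1,1)$. Its endpoint values show that $f''>5$ on $[-\frac14,\frac14]$ and $f''>2.7$ on $[-\frac12,\frac12]$. Taylor's formula gives
$$f(x)-f'(0)x\ge\big(\tfrac38\cdot5+\tfrac18\cdot2.7\big)x^2\ge2.2x^2\qquad(|x|\le\tfrac12).$$
Since $\int_0^\pi\sin z\sin^24z\,dz=64/63$, for all $t\ge t_0+\frac14$ we have
$$|\phi_1|\ge\frac{2.2}{4}(1-e^{-4})^2\sqrt{\frac2\pi}\cdot\frac{64}{63}>0.42.$$
The first simulation in [1] has $2\xi_1+2\varrho_1=0.412$. Those parameters were chosen for a different trajectory, so the comparison indicates only the scale of the effect.

## VII. Conclusions

For the semilinear heat equation (1) with amplitude-bounded faults, the fast modes limit every FDI scheme based on $m$ modal coordinates. Under Assumptions 1 and 2, the detection limit in mode $i$ has order $m^{-2}(m+1-i)^{-2}$. Its asymptotic constant is set by the spatial variation of $f_x$ for the last modes, and by the curvature $f_{xx}$ for fixed modes. With sufficiently accurate networks, the detection estimators of [1] attain both constants. The corresponding isolation limits were found for small mismatch bounds. The exact constant when both $i$ and $m-i$ grow, and the isolation limit for larger mismatch bounds, are not determined here.
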